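# Can We Trust Off-Policy Trajectory Balance? Sharp Coverage Conditions and the Bias of Exploration Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative flow networks and diffusion samplers are often trained with the trajectory balance loss, which can be evaluated on trajectories from any exploratory policy. Zero loss under a policy with full support implies exact sampling. Guarantees for small loss, however, depend on density ratios between whole trajectories, which can grow exponentially with the number of steps.

We determine the coverage that a Markov exploration policy needs. The error is bounded by $\sqrt{W\cdot\mathrm{loss}}$ up to a universal constant, where $W$ is an explicit function of the marginals of single transitions. On finite spaces, this coefficient is optimal for every target and every exploration policy. For diffusion samplers, it shows that exploration through the drift has a cost independent of the number of steps.

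The common practice of exploring with extra noise behaves differently: *it is inconsistent*. As the number of steps grows, the loss can be driven to zero, and every sequence of bounded drifts that does so converges to an explicit biased sampler. We show that adding one divergence term removes the bias in continuous time, even though the training trajectories are then singular with respect to both the sampler and the target.

## 1 Introduction

Sampling from a distribution known only up to normalization is a basic task in Bayesian inference, molecular design and the fine-tuning of generative models. Generative flow networks (Bengio et al., 2021) and diffusion samplers (Zhang and Chen, 2022) approach it by learning a Markov chain whose last state has the desired law. A standard objective for both is *trajectory balance* (Whitammer et al., 2022). Optimizing out its one scalar parameter gives the *log-variance loss* (Nüsken and Richter, 2021).

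The main attraction of this objective is that the training trajectories need not come from the sampler. One can therefore explore, and find modes that the sampler would miss. Two forms of forward exploration are common:

- *Changing the policy.* One perturbs the transition probabilities or, for a diffusion, the drift.
- *Inflating the noise.* One keeps the learned drift and increases the variance of each Gaussian step (Lahlou et al., 2023; Sendera et al., 2024).

Both are usually justified by the fact that zero loss under a policy with full support forces the sampler to be exact. In practice the loss is never zero, and with Gaussian steps it generally cannot be.

Quantitative guarantees, such as that of Hu et al. (2026), use a density ratio against the training distribution. For trajectory balance, this is a distribution over whole trajectories. Forward exploration can make the ratio exponentially large even when every state and transition is well covered. Continuous-time analyses avoid dependence on the number of steps, but they concern exploration at the sampler's own noise level (Nüsken and Richter, 2021; Berner et al., 2025). This leaves a basic question open: *for which exploration policies does a small loss imply an accurate sampler?*

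### 1.1 Our Results

1. **The optimal coverage coefficient (Section 3).** For every Markov exploration policy, we bound the sampling error and the error in the log-normalizer by $O(\sqrt{W\cdot\mathrm{loss}})$. The coefficient $W$ never exceeds trajectory coverage, and is at most the number of steps times transition coverage. A matching lower bound holds on every finite instance. For diffusion samplers explored through the drift, $W$ is controlled by coverage of the time marginals, uniformly in the number of steps.
2. **Noise inflation is inconsistent (Section 4.1).** Fix any inflation factor greater than one and any non-Gaussian target in a natural smooth class. Then the loss can vanish as the discretization is refined, and whenever it does, the error stays bounded away from zero. We identify the limiting sampler. For example, doubling the variance turns a well-separated mode of weight $1/10$ into one of weight $5/32$.
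3. **A correction (Section 4.2).** Subtracting a multiple of the divergence of the drift restores consistency in continuous time. The corrected loss also gives an error bound under coverage of the time marginals.

Our main tool is a sharp change of measure inequality for additive functionals of Markov chains (Lemma 1). Its constant does not depend on the horizon.

### 1.2 Notation

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $\|F\|_\mu=(\mathbb E_\mu F^2)^{1/2}$. For a law $Q$ on trajectories, $Q_h$ is the law of $s_h$ and $Q_{h-1,h}$ is the law of $(s_{h-1},s_h)$. The segment $(s_i,\dots,s_j)$ is written $s_{i:j}$.

## 2 Background

We first describe the samplers (Section 2.1) and the loss (Section 2.2), and then compare notions of coverage (Section 2.3).

### 2.1 Sequential Samplers

A trajectory is a sequence $\tau=(s_0,\dots,s_N)$, where $s_h$ lies in a Polish space $\mathcal S_h$ and $s_0$ is fixed. We are given a positive unnormalized density $R$ on $\mathcal S_N$, with unknown integral $Z$, and wish to sample from $\pi=R/Z$.

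A forward policy $p_F(s_h\mid s_{h-1})$ defines a trajectory law $P$, which we call the sampler. Drawing $s_N\sim\pi$ and then following a backward policy $p_B(s_{h-1}\mid s_h)$ defines the target law $P^\star$. Both laws are Markov. We assume that the two policies have positive densities on a common set of allowed transitions, so that $P$ and $P^\star$ are equivalent.

The learner also maintains an estimate $\zeta$ of $\log Z$. We measure its error by

$$
\mathrm{Err}=\max\Big\{\mathrm{TV}(P,P^\star),\ \ \mathrm{KL}(P\|P^\star)+\mathrm{KL}(P^\star\|P),\ \ |\zeta-\log Z|\Big\}.
$$

By data processing, $\mathrm{Err}$ bounds the same divergences between the output law $P_N$ and $\pi$.

### 2.2 Trajectory Balance

The residual of a trajectory is

$$
\Delta(\tau)=\log R(s_N)+\sum_{h=1}^N\log\frac{p_B(s_{h-1}\mid s_h)}{p_F(s_h\mid s_{h-1})}-\zeta
=\log\frac{dP^\star}{dP}(\tau)+\log Z-\zeta. \tag{1}
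$$

Given an exploration law $\mu$ on allowed trajectories, the trajectory balance loss is $L_\mu=\mathbb E_\mu\Delta^2$.

We call a function *additive* if it has the form $F(\tau)=\sum_{h=1}^N f_h(s_{h-1},s_h)$ with real-valued measurable $f_h$. The residual is additive.

### 2.3 Trajectory Coverage and Additive Coverage

Let $Q\ll\mu$ be Markov laws. Write $\rho_h=dQ_h/d\mu_h$ and $\rho_{h-1,h}=dQ_{h-1,h}/d\mu_{h-1,h}$. Trajectory coverage and transition coverage are

$$
C_{\rm traj}=\mathbb E_\mu\Big(\frac{dQ}{d\mu}\Big)^2,\qquad C_{\rm edge}=\max_h\mathbb E_\mu\,\rho_{h-1,h}^2 .
$$

Each is at most the supremum of the corresponding density ratio. Let $\chi_h^2(s)$ be the $\chi^2$-divergence of the transition kernel $Q(\cdot\mid s_h=s)$ from $\mu(\cdot\mid s_h=s)$. We define the *additive coverage coefficient*

$$
W(Q\|\mu)=1+\sum_{h=0}^{N-1}\mathbb E_\mu\big[\rho_h(s_h)^2\,\chi_h^2(s_h)\big], \tag{2}
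$$

and set $W=\infty$ if $Q\not\ll\mu$.

**Proposition 1.** *For Markov laws $Q\ll\mu$,*

$$
\max_h\mathbb E_\mu\rho_h^2\ \le\ W(Q\|\mu)\ \le\ \min\{C_{\rm traj},\ N C_{\rm edge}\}.
$$

The gap between $W$ and $C_{\rm traj}$ can be exponential. If the states are independent bits with mean $3/4$ under $Q$ and $1/2$ under $\mu$, then $W=1+N/4$ and $C_{\rm traj}=(5/4)^N$. The gain comes from trajectories that merge. If each state records its entire history, the two coefficients coincide.

## 3 Markov Exploration: Sharp Error Guarantees

### 3.1 From the Training Loss to the Sampling Error

**Theorem 1.** *For every Markov exploration law $\mu$, every sampler $P$ and every $\zeta$,*

$$
\mathrm{Err}\le 42\sqrt{W(P^\star\|\mu)\,L_\mu}+42\sqrt{W(P\|\mu)\,L_\mu},
$$

*provided that the coefficients are finite. The second term may be replaced by $\sqrt{L_P}$, the square root of the on-policy loss.*

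The theorem needs no bound on the residual and no realizability assumption. The next result shows that its coefficient is necessary on each finite instance.

**Theorem 2.** *Suppose that the state spaces are finite, and that $\mu$ is Markov with the same support as $P^\star$. For every $\ell>0$ there are a sampler $P$ and a scalar $\zeta$ with*

$$
L_\mu=\ell\qquad\text{and}\qquad \mathrm{Err}\ge\tfrac12\sqrt{W(P^\star\|\mu)\,\ell}.
$$

*Moreover, $W(P\|\mu)\to W(P^\star\|\mu)$ as $\ell\to0$.*

Both proofs are in Appendix A.2. Theorem 2 concerns the combined error, which includes the normalizer. Section 4.1 gives a matching example for the output law alone. Theorem 1 also yields a guarantee from finitely many trajectories.

**Corollary 1.** *Fix $P^\star$ and a Markov law $\mu$. Let $\mathcal G$ be a finite class of pairs $(P,\zeta)$ with $|\Delta|\le B$ almost surely under $\mu$. Let $\widehat L$ be the empirical loss on $n$ independent trajectories from $\mu$. With probability at least $1-\delta$, every member of $\mathcal G$ satisfies*

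$$
\mathrm{Err}^2\lesssim\big(W(P^\star\|\mu)+W(P\|\mu)\big)\Big(\widehat L+\frac{B^2\log(|\mathcal G|/\delta)}{n}\Big).
$$

**The Markov property is needed.** Take $N=3$, with $\mathcal S_1=\mathcal S_3=\{0,1\}$ and a single state in $\mathcal S_2$. Let $P^\star$ be uniform, and let $\mu$ be uniform on the two trajectories with $s_1=s_3$. These laws have identical transition marginals.

The sampler that draws $s_1\sim\mathrm{Ber}(p)$ and $s_3\sim\mathrm{Ber}(1-p)$ gives both training trajectories probability $p(1-p)$. It has zero loss for a suitable $\zeta$, yet its output error is $|p-1/2|$. Mixing a little of $P^\star$ into $\mu$ gives full support and an arbitrarily small loss. So a replay buffer can cover every transition and still fail to certify the sampler.

### 3.2 A Sharp Change of Measure for Additive Functionals

An elementary argument, given in Appendix A.2, shows that

$$
\mathrm{Err}\le\mathbb E_{P^\star}|\Delta|+\mathbb E_P|\Delta|. \tag{3}
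$$

It remains to transfer a bound on $\Delta$ from $\mu$ to these two laws.

**Lemma 1.** *Let $\mu$ and $Q$ be Markov laws with $W=W(Q\|\mu)<\infty$. Then*

$$
\sqrt W\ \le\ \sup_{F}\frac{\mathbb E_Q|F|}{\|F\|_\mu}\ \le\ 42\sqrt W,
$$

*where the supremum is over nonzero additive $F\in L^2(\mu)$.*

Jia, Rakhlin and Xie (2025) showed that marginal coverage suffices for such a transfer, using the conditional independence of the past and the future given a state. Their bound has $H^3C$ in place of $W$, for horizon $H$ and a uniform bound $C$ on the marginal density ratios. Lemma 1 reduces this to $O(HC)$ in the worst case, and determines the best factor for each pair of chains up to a universal constant.

### 3.3 Proof Sketch of Lemma 1

The full proof is in Appendix A.1. It rests on two observations.

**Step I: An additive function can replace the likelihood ratio.** The Doob martingale of an additive $F$ has increments that depend on one transition each. It follows that there is an additive $M$ with $\mathbb E_QF=\mathbb E_\mu[MF]$ and $\|M\|_\mu^2=W$. This controls the mean of $F$ under $Q$. Its fluctuations are controlled by a martingale inequality, at the price of the quantity $A=\mathbb E_Q\max_h\rho_h(s_h)$. Bounding this maximum by a sum would lose a factor of $N$.

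**Step II: The inequality bounds its own constant.** The marginal ratio is $\rho_h=\mathbb E_\mu[M\mid s_h]$. Because $M$ is additive and $\mu$ is Markov,

$$
\rho_h(s_h)=\mathbb E_\mu[M\mid s_{0:h}]+\mathbb E_\mu[M\mid s_{h:N}]-M .
$$

The first two terms are martingales, one in each direction of time. Applying Step I to both gives $A\lesssim W+\sqrt{AW}$, and hence $A\lesssim W$.

### 3.4 Application to Diffusion Samplers

Let $\eta=1/N$ and $t_k=k\eta$. For measurable drifts $u=(u_k)$ on $\mathbb R^d$ and $\lambda\ge1$, let $P^{u,\lambda}$ be the law of

$$
X_0=0,\qquad X_{k+1}=X_k+\eta\,u_k(X_k)+\sqrt{\lambda\eta}\,\xi_k,
$$

where the $\xi_k$ are independent standard Gaussians. The sampler is $P=P^{u,1}$, and the backward policy is the discrete Brownian bridge, as in Lahlou et al. (2023).

Write $R=e^r\varphi$, where $\varphi$ is the standard Gaussian density. Then $dP^\star=Z^{-1}e^{r(X_N)}\,dP^{0,1}$, and

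$$
\Delta=r(X_N)-\sum_{k=0}^{N-1}\Big[u_k(X_k)\cdot(X_{k+1}-X_k)-\frac\eta2|u_k(X_k)|^2\Big]-\zeta. \tag{4}
$$

**Corollary 2.** *Let $\mu=P^{v,1}$. Suppose that $r$ is $K$-Lipschitz, that $|u_k|,|v_k|\le K$, and that $N\ge8K^2$. If $1+\chi^2(Q_k\|\mu_k)\le C$ for all $k$ and both $Q\in\{P,P^\star\}$, then*

$$
\mathrm{Err}\lesssim\sqrt{(1+CK^2)\,L_\mu}.
$$

The bound does not involve $N$, and it depends on the dimension only through $C$ and $K$.

## 4 Exploration with Inflated Noise

We now take $\mu=P^{v,\lambda}$ with $\lambda>1$. The usual choice is $v=u$. Each step then contributes a constant to (2), so Theorem 1 requires a loss much smaller than $1/N$. We show that this requirement reflects a real failure.

Throughout this section, $r$ is smooth, and each of its derivatives of order at least one is bounded. This includes all finite mixtures of Gaussians with identity covariance. With $\xi$ standard Gaussian, define

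$$
V^\lambda_t(x)=\lambda\log\mathbb E\exp\Big(\tfrac1\lambda\, r\big(x+\sqrt{\lambda(1-t)}\,\xi\big)\Big),\qquad u^\lambda_t=\nabla V_t^\lambda,\qquad \zeta^\lambda=V^\lambda_0(0).
$$

Let $\pi^\lambda$ be the law at time one of the *unit-noise* diffusion

$$
dX_t=u_t^\lambda(X_t)\,dt+dB_t,\qquad X_0=0. \tag{5}
$$

For $\lambda=1$, this is the Föllmer process. Its law has density $e^{r(X_1)}/Z$ with respect to Wiener measure, so $\pi^1=\pi$ and $\zeta^1=\log Z$.

### 4.1 Inconsistency of Trajectory Balance

**Theorem 3.** *Fix $\lambda>1$ and $K>\sup|\nabla r|$. For each $N$, let $\mu=P^{v,\lambda}$, where the drift $v$ is bounded by $K$ and may depend on $N$.*

1. *The drift $u_k=u^\lambda_{t_k}$ and the scalar $\zeta^\lambda$ have loss $L_\mu=O(1/N)$. The constant depends only on $r,d,\lambda$ and $K$.*
2. *Take any sequence of drifts $u$ bounded by $K$, and scalars $\zeta$, with $L_\mu\to0$ as $N\to\infty$. Then the output law of $P^{u,1}$ converges weakly to $\pi^\lambda$, and $\zeta\to\zeta^\lambda$.*
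3. *Unless $r$ is affine, every such sequence has $\liminf_N\mathrm{Err}>0$.*

The proof is in Appendix B.1. The cause is a symmetry of the residual. Dividing (4) by $\lambda$ gives exactly the residual of a different problem, with noise level $\lambda$ and tempered target proportional to $\pi^{1/\lambda}$. The formula cannot distinguish the two problems, and the noise in the training trajectories decides which one is solved. Training thus learns the drift for the tempered problem, which is then run at the wrong noise level.

The bias is visible in the weights of the modes.

**Proposition 2.** *Let $d=1$, $\lambda>1$ and $\omega\in(0,1)$. Put $b=\frac12\log\frac{\omega}{1-\omega}$ and $r(x)=\lambda\log\cosh\big((ax+b)/\lambda\big)$. As $a\to\infty$,*

$$
\pi(x>0)\to\omega,\qquad
\pi^\lambda(x>0)\to\frac{\int_0^p\big(z(1-z)\big)^{\lambda-1}dz}{\int_0^1\big(z(1-z)\big)^{\lambda-1}dz},
\qquad\text{where }\ \frac p{1-p}=\Big(\frac\omega{1-\omega}\Big)^{1/\lambda}.
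$$

For $\lambda=2$ and $\omega=1/10$, the target is a Gaussian mixture, $p=1/4$, and the learned weight is $3p^2-2p^3=5/32$. As $\omega\to0$, the ratio of the learned weight to the true weight tends to $\frac12\binom{2\lambda}{\lambda}$, which exceeds one for every $\lambda>1$. Implementations commonly anneal the extra noise to zero. Theorem 3 shows that keeping it fixed leaves a bias that finer discretization cannot remove.

**Tightness for the output law.** Take $v=0$ in this example, with $a$ large and fixed. The transition marginals of $P^{0,1}$ are at most $\lambda^d$ times those of $\mu$. Both $P^\star$ and $P^{u^\lambda,1}$ have $\chi^2$-divergence from $P^{0,1}$ bounded uniformly in $N$. Hence $C_{\rm edge}=O(1)$ for both, while $L_\mu=O(1/N)$ and the output error is bounded away from zero. So the factor $N$ in the bound $\sqrt{NC_{\rm edge}L_\mu}$ cannot be replaced by $o(N)$, even for the output law of a standard diffusion sampler.

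### 4.2 A Corrected Loss

We work in continuous time. Let $u_t(x)$ and $v_t(x)$ be smooth and bounded, with bounded derivatives, and let $\lambda_t\in[1,\Lambda]$ be smooth. The sampler $P$ has drift $u$ and unit noise. The target $P^\star$ is the Föllmer process. Under either law, the residual is

$$
\Delta=r(X_1)-\int_0^1u_t\cdot dX_t+\frac12\int_0^1|u_t|^2\,dt-\zeta,
$$

with coefficients evaluated at $X_t$. By Girsanov's theorem, it again equals $\log(dP^\star/dP)+\log Z-\zeta$, so (3) applies.

Let $\mu$ be the law of $dX_t=v_t\,dt+\sqrt{\lambda_t}\,dB_t$ with $X_0=0$, and put $\kappa_t=(\lambda_t-1)/2$. Computing the Itô integral under $\mu$, define

$$
L^{\rm c}_\mu=\mathbb E_\mu\Big(\Delta-\int_0^1\kappa_t\operatorname{div}u_t(X_t)\,dt\Big)^2 .
$$

**Theorem 4.** *We have $L^{\rm c}_\mu=0$ if and only if $u=u^1$ and $\zeta=\log Z$.*

*Moreover, let $Q\in\{P,P^\star\}$ have drift $b_t$ and marginal densities $q_t$. Suppose that $Q_t\le C\mu_t$ for all $t$, and that*

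$$
D=\mathbb E_Q\int_0^1\big|b_t-v_t+\kappa_t\nabla\log q_t\big|^2dt<\infty .
$$

*Then $\mathbb E_Q|\Delta|\lesssim\sqrt{C(\Lambda+D)\,L^{\rm c}_\mu}$.*

The proof is in Appendix B.3. Together with (3), this bounds $\mathrm{Err}$. Unless $\lambda_t\equiv1$, the law $\mu$ is singular with respect to both $P$ and $P^\star$, so no trajectory density ratio exists.

The first assertion allows any noise schedule. The quantitative assertion is meant for schedules with $\lambda_0=1$, since the score $\nabla\log q_t$ blows up at the deterministic start. For example, $C$ and $D$ are finite for $Q=P^\star$ when $v=0$ and $\lambda_t=1+t$. This follows because $q_t$ is $e^{V^1_t}/Z$ times the $N(0,tI)$ density, and $V^1_t$ is uniformly Lipschitz.

## 5 Related Work

**Guarantees for balance objectives.** Correctness at zero loss was proved by Whitammer et al. (2022) and extended to general state spaces by Lahlou et al. (2023). The closest quantitative result is that of Hu et al. (2026). They bound the symmetric KL divergence of the output by the square root of the loss, under a supremum coverage ratio. We also use their step of symmetrizing the divergence to cancel the normalizer. Their result treats general training distributions, whereas ours uses the Markov property to remove the need for trajectory coverage.

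**Diffusion samplers.** Nüsken and Richter (2021) and Richter and Berner (2024) study the log-variance loss under changes of drift. Berner et al. (2025) relate discrete balance objectives to their continuous-time limits. To our knowledge, the limit under inflated noise has not been identified before. The sensitivity of Itô likelihoods to the fine structure of paths is familiar in parameter estimation (Pavliotis and Stuart, 2007). Our correction amounts to writing the unit-noise likelihood ratio in Stratonovich form.

**Change of measure in reinforcement learning.** Marginal importance weights are standard in off-policy evaluation (Xie, Ma and Wang, 2019). The coefficient $W-1$ is a $\chi^2$-divergence restricted to a function class, a notion used by Duan, Jia and Wang (2020). For product laws, the function $M$ is the weight in the slate estimator of Swaminathan et al. (2017). These works concern signed expectations. Jia, Rakhlin and Xie (2025) control the magnitude of an additive functional, and Lemma 1 sharpens their first-moment bound.

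**Forward and backward martingales.** Decompositions into martingales running in opposite directions of time go back to Lyons and Zheng (1988). We use this technique in Lemma 1 and Theorem 4.

## 6 Conclusion

For Markov exploration, one explicit coefficient determines how well the trajectory balance loss certifies a sampler. It justifies exploration through the drift under coverage of time marginals. Exploration with inflated noise instead converges to a biased sampler, and a divergence term removes that bias.

Our guarantees relate the loss to the error, and do not address how quickly gradient methods reduce the loss. We have analyzed the corrected loss only in continuous time. Its behavior at a finite step size remains to be quantified.

# Appendix

## A Missing Proofs in Sections 2 and 3

### A.1 Proofs of Proposition 1 and Lemma 1

Let $Q\ll\mu$ be Markov. Let $w_h(s_{h-1},s_h)$ be the density of the $h$-th transition kernel of $Q$ with respect to that of $\mu$, and set $w_h=1$ where $\rho_{h-1}=0$. Then

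$$
\rho_{h-1,h}=\rho_{h-1}w_h,\qquad \mathbb E_\mu[w_h\mid s_{h-1}]=1,\qquad \mathbb E_\mu[(w_h-1)^2\mid s_{h-1}]=\chi_{h-1}^2,
$$

where the last identity holds on $\{\rho_{h-1}>0\}$. Therefore

$$
\mathbb E_\mu\rho_{h-1,h}^2=\mathbb E_\mu\rho_{h-1}^2+\mathbb E_\mu[\rho_{h-1}^2\chi_{h-1}^2].
$$

Also $\rho_0=1$ and $\rho_h=\mathbb E_\mu[\rho_{h-1,h}\mid s_h]$. By induction, $W<\infty$ if and only if $C_{\rm edge}<\infty$. In that case,

$$
W=\sum_{h=1}^N\mathbb E_\mu\rho_{h-1,h}^2-\sum_{h=1}^{N-1}\mathbb E_\mu\rho_h^2. \tag{6}
$$

We assume $W<\infty$ in the four claims below.

**Claim 1.** *Let $F\in L^2(\mu)$ be additive. Put $F_h=\mathbb E_\mu[F\mid s_{0:h}]$ and $\widehat F_h=\mathbb E_\mu[F\mid s_{h:N}]$. Then $g_h=F_h-F_{h-1}$ is a function of $(s_{h-1},s_h)$, and*

$$
F_h+\widehat F_h=F+\mathbb E_\mu[F\mid s_h]. \tag{7}
$$

*Proof.* Write $F=F^-+F^+$, where $F^-$ is the sum of the first $h$ terms. Given $s_h$, the two parts are independent and their sum is integrable, so each is integrable. By the Markov property,

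$$
F_h=F^-+\mathbb E_\mu[F^+\mid s_h],\qquad \widehat F_h=\mathbb E_\mu[F^-\mid s_h]+F^+ .
$$

Adding these gives (7). Subtracting the first formula at consecutive indices shows that $g_h$ depends only on $(s_{h-1},s_h)$. ∎

In particular, $F_0$ is a constant, $\mathbb E_\mu[g_h\mid s_{h-1}]=0$, and $\|F\|_\mu^2=F_0^2+\sum_h\mathbb E_\mu g_h^2$. Since $Q\ll\mu$, the pathwise identities also hold $Q$-almost surely.

**Claim 2.** *The additive function $M=1+\sum_{h=1}^N\rho_{h-1}(w_h-1)$ satisfies*

$$
\|M\|_\mu^2=W,\qquad \mathbb E_\mu[M\mid s_h]=\rho_h,\qquad \mathbb E_QF=\mathbb E_\mu[MF]
$$

*for every additive $F\in L^2(\mu)$.*

*Proof.* The summands of $M$ are martingale differences under $\mu$, which gives the first identity. Since $\rho_{h-1,h}$ and $g_h$ are square integrable,

$$
\mathbb E_Qg_h=\mathbb E_\mu[\rho_{h-1}w_hg_h]=\mathbb E_\mu[\rho_{h-1}(w_h-1)g_h].
$$

Summing over $h$ and using orthogonality of martingale differences gives the third identity. Applying it to bounded functions of $s_h$ gives the second. ∎

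**Proof of Proposition 1.** If $W=\infty$, then $C_{\rm traj}\ge C_{\rm edge}=\infty$ and there is nothing to prove. Otherwise, the lower bound follows from $\rho_h=\mathbb E_\mu[M\mid s_h]$. Formula (6) gives $W\le NC_{\rm edge}$. Finally, $W=\mathbb E_QM\le\sqrt{C_{\rm traj}W}$ by Cauchy–Schwarz. ∎

Now let $A=\mathbb E_Q\max_h\rho_h(s_h)$. It is finite, because $\mathbb E_Q\rho_h=\mathbb E_\mu\rho_h^2\le W$ for each $h$.

**Claim 3.** *For every additive $F\in L^2(\mu)$,*

$$
\mathbb E_Q\max_h|F_h|\le\big(3\sqrt W+3\sqrt{2A}\big)\|F\|_\mu .
$$

*Proof.* Put $\gamma_h=\mathbb E_\mu[g_h^2\mid s_{h-1}]$ and $\sigma^2=\sum_h\mathbb E_\mu\gamma_h$. Split $g_h=g_h'+g_h''$, where $g_h'=g_h\mathbf 1\{w_h\le2\}$. For $w\ge0$,

$$
w\mathbf 1\{w>2\}\le2|w-1|,\qquad \big|w\mathbf 1\{w\le2\}-1\big|\le|w-1|.
$$

Using these inequalities, $\mathbb E_\mu[g_h\mid s_{h-1}]=0$ and Cauchy–Schwarz, we obtain

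$$
\mathbb E_Q\big[|g_h''|\mid s_{h-1}\big]\le2\sqrt{\gamma_h}\,\chi_{h-1},\qquad
\big|\mathbb E_Q[g_h'\mid s_{h-1}]\big|\le\sqrt{\gamma_h}\,\chi_{h-1},\qquad
\mathbb E_Q[(g_h')^2\mid s_{h-1}]\le2\gamma_h .
$$

Since $Q$ is Markov, $m_h=\sum_{j\le h}\big(g_j'-\mathbb E_Q[g_j'\mid s_{j-1}]\big)$ is a $Q$-martingale. Its total predictable variation $S$ is at most $2\sum_h\gamma_h$. We have

$$
\mathbb E_Q\max_h|F_h|\le|F_0|+3\sum_h\mathbb E_Q\big[\sqrt{\gamma_h}\,\chi_{h-1}\big]+\mathbb E_Q\max_h|m_h|. \tag{8}
$$

The sum in (8) equals $\sum_h\mathbb E_\mu[\rho_{h-1}\chi_{h-1}\sqrt{\gamma_h}]$, which is at most $\sigma\sqrt{W-1}$.

For the last term we use the argument of Lenglart (1977). Stop $m$ just before its predictable variation exceeds $t^2$, and apply Kolmogorov's maximal inequality. This gives

$$
Q\big(\max_h|m_h|>t\big)\le Q(S>t^2)+t^{-2}\,\mathbb E_Q\min\{S,t^2\}.
$$

Integrating over $t>0$ yields $\mathbb E_Q\max_h|m_h|\le3\,\mathbb E_Q\sqrt S$. The ratios $\rho_h$ are positive $Q$-almost surely, and $\mathbb E_Q[\gamma_h/\rho_{h-1}]\le\mathbb E_\mu\gamma_h$. Hence

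$$
\mathbb E_Q\sqrt S\le\sqrt2\;\mathbb E_Q\bigg[\Big(\max_h\rho_h\Big)^{1/2}\Big(\sum_h\frac{\gamma_h}{\rho_{h-1}}\Big)^{1/2}\bigg]\le\sigma\sqrt{2A}.
$$

Substitute into (8), and use $|F_0|+\sigma\sqrt{W-1}\le\sqrt W\,\|F\|_\mu$. ∎

**Claim 4.** *We have $\sqrt A\le(3\sqrt2+\sqrt{23})\sqrt W$.*

*Proof.* Append a deterministic final state to both chains. This changes neither $W$ nor $A$. The reversed chains are then Markov with a fixed initial state. They have the same $A$, and the same $W$ by (6). So Claim 3 applies both to $(M_h)$ and to $(\widehat M_h)$.

By (7) and Claim 2, $\rho_h=M_h+\widehat M_h-M$ and $\mathbb E_QM=W$. Therefore

$$
A\le2\big(3\sqrt W+3\sqrt{2A}\big)\sqrt W-W=5W+6\sqrt{2AW}.
$$

Since $A$ is finite, solving this quadratic inequality proves the claim. ∎

**Proof of Lemma 1.** Since $F_N=F$, Claims 3 and 4 give the upper bound with constant $3+3\sqrt2\,(3\sqrt2+\sqrt{23})<42$. For the lower bound take $F=M$, for which $\mathbb E_Q|M|\ge W=\sqrt W\,\|M\|_\mu$. ∎

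### A.2 Proofs of Theorems 1 and 2 and Their Corollaries

**Proof of (3).** Assume that the right side is finite. Let

$$
G=\log\frac{dP^\star}{dP}=\Delta+\zeta-\log Z .
$$

The symmetric KL divergence equals $\mathbb E_{P^\star}\Delta-\mathbb E_P\Delta$. Since $\mathbb E_PG\le0\le\mathbb E_{P^\star}G$,

$$
-\mathbb E_{P^\star}\Delta\le\zeta-\log Z\le-\mathbb E_P\Delta .
$$

Finally,

$$
\mathrm{TV}(P,P^\star)=\mathbb E_{P^\star}(1-e^{-G})_+\le\mathbb E_{P^\star}G_+\le\mathbb E_{P^\star}|\Delta|+(\zeta-\log Z)_+ .
$$

Each of the three quantities in $\mathrm{Err}$ is therefore at most the right side of (3). ∎

**Proof of Theorem 1.** Apply Lemma 1 to both terms of (3). For the alternative statement, use $\mathbb E_P|\Delta|\le\sqrt{L_P}$. ∎

**Proof of Theorem 2.** Let $M$ and $W$ correspond to $Q=P^\star$, and let $\theta=\sqrt{\ell/W}$. Define

$$
P(\tau)=\frac{P^\star(\tau)e^{-\theta M(\tau)}}{\mathbb E_{P^\star}e^{-\theta M}},\qquad \zeta=\log Z+\log\mathbb E_{P^\star}e^{-\theta M}.
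$$

The law $P$ factorizes over transitions, so it is Markov. By (1), $\Delta=\theta M$. Claim 2 gives $L_\mu=\theta^2W=\ell$ and

$$
\mathrm{KL}(P^\star\|P)+\log Z-\zeta=\mathbb E_{P^\star}\Delta=\theta W=\sqrt{W\ell}.
$$

The left side is at most $2\,\mathrm{Err}$. As $\ell\to0$ we have $P\to P^\star$, and (6) is continuous in $Q$ on a finite space. ∎

**Proof of Corollary 1.** Put $\beta=B^2\log(|\mathcal G|/\delta)/n$. The multiplicative Chernoff bound and a union bound give $\widehat L\ge L_\mu-\sqrt{2\beta L_\mu}$ for all members of $\mathcal G$, with probability at least $1-\delta$. Hence $L_\mu\le2\widehat L+2\beta$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** The $k$-th kernel of $P^\star$ is $N(x,\eta I)$ tilted by $\exp(V^1_{t_{k+1}})$, where $V^1_t(x)=\log\mathbb E\,e^{r(x+\sqrt{1-t}\,\xi)}$ is $K$-Lipschitz. So for both $Q=P^\star$ and $Q=P$, the kernel of $Q$ is that of $\mu$ tilted by $e^\phi$, for some $2K$-Lipschitz function $\phi$. Jensen's inequality and Gaussian concentration give

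$$
1+\chi_k^2=\frac{\mathbb Ee^{2\phi}}{(\mathbb Ee^\phi)^2}\le\mathbb Ee^{2(\phi-\mathbb E\phi)}\le e^{8K^2\eta}\le1+16K^2\eta .
$$

Thus $W(Q\|\mu)\le1+16CK^2$, and Theorem 1 applies. ∎

## B Missing Proofs in Section 4

The function $e^{V^\lambda/\lambda}$ solves the backward heat equation with diffusivity $\lambda$. Hence

$$
\partial_tV^\lambda+\frac\lambda2\operatorname{tr}\nabla^2V^\lambda+\frac12|\nabla V^\lambda|^2=0,\qquad V^\lambda_1=r. \tag{9}
$$

Each spatial derivative of $V^\lambda$ is a polynomial in moments of derivatives of $r$ under a tilted Gaussian law. These derivatives are therefore bounded, and in particular $|u^\lambda|\le\sup|\nabla r|$. By (9), the time derivatives and mixed derivatives are bounded too.

### B.1 Proof of Theorem 3

Implicit constants here may depend on $r,d,\lambda$ and $K$. Write $V=V^\lambda$, $\bar u_k=u^\lambda_{t_k}$ and $Y_k=X_{k+1}-X_k$.

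**Part 1.** By telescoping, the residual of $(\bar u,\zeta^\lambda)$ is $\bar\Delta=\sum_ke_k$, where

$$
e_k=V_{t_{k+1}}(X_{k+1})-V_{t_k}(X_k)-\bar u_k\cdot Y_k+\frac\eta2|\bar u_k|^2 .
$$

A Taylor expansion at $(t_k,X_k)$, together with (9), gives

$$
e_k=\frac12\big(Y_k^\top\nabla^2V\,Y_k-\lambda\eta\operatorname{tr}\nabla^2V\big)+\frac16\nabla^3V[Y_k,Y_k,Y_k]+\eta\,\partial_t\nabla V\cdot Y_k+O\big(\eta^2+|Y_k|^4\big).
$$

Given the past, $Y_k$ is Gaussian under $\mu$, with mean $O(\eta)$ and covariance $\lambda\eta I$. So the conditional mean and the conditional second moment of $e_k$ are both $O(\eta^2)$. Splitting $\bar\Delta$ into a martingale and a sum of conditional means gives

$$
\|\bar\Delta\|_\mu=O\big(\sqrt{N\eta^2}+N\eta^2\big)=O(N^{-1/2}).
$$

**Part 2.** For any two drifts $f,g$ bounded by $K$ and any $\lambda'\ge1$, integrating one Gaussian step at a time gives

$$
1+\chi^2\big(P^{f,\lambda'}\,\|\,P^{g,\lambda'}\big)\le e^{4K^2}. \tag{10}
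$$

The sum in (4) equals $\lambda\log(dP^{u,\lambda}/dP^{0,\lambda})$. Hence

$$
\Delta-\bar\Delta=\lambda\log\frac{dP^{\bar u,\lambda}}{dP^{u,\lambda}}+\zeta^\lambda-\zeta .
$$

By the hypothesis and Part 1, this tends to zero in $L^2(\mu)$. By (10), it also tends to zero in $L^1(P^{\bar u,\lambda})$ and in $L^1(P^{u,\lambda})$. The argument for (3) now shows that $\zeta\to\zeta^\lambda$ and $\mathrm{KL}(P^{\bar u,\lambda}\|P^{u,\lambda})\to0$.

We next pass to unit noise. Let

$$
\Phi=\frac{\eta}{4K^2}\sum_{k=0}^{N-1}|u_k(X_k)-\bar u_k(X_k)|^2\in[0,1],
$$

and write $\mathbb E^{f,\lambda'}$ for expectation under $P^{f,\lambda'}$. The chain rule gives

$$
\mathrm{KL}(P^{\bar u,\lambda'}\|P^{u,\lambda'})=\frac{2K^2}{\lambda'}\,\mathbb E^{\bar u,\lambda'}\Phi,
$$

so $\mathbb E^{\bar u,\lambda}\Phi\to0$. We also have

$$
\mathbb E^{0,\lambda}\Phi\le e^{2K^2}\big(\mathbb E^{\bar u,\lambda}\Phi\big)^{1/2},\qquad
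\mathbb E^{0,1}\Phi\le\lambda^{d/2}\,\mathbb E^{0,\lambda}\Phi,\qquad
\mathbb E^{\bar u,1}\Phi\le e^{2K^2}\big(\mathbb E^{0,1}\Phi\big)^{1/2}.
$$

The outer inequalities follow from (10) and $\Phi^2\le\Phi$. The middle one holds because $\Phi$ is a sum of nonnegative functions of single states, and $N(0,tI)\le\lambda^{d/2}N(0,\lambda tI)$ as measures. We conclude that

$$
\mathrm{KL}(P^{\bar u,1}\|P^{u,1})\to0. \tag{11}
$$

The law $P^{\bar u,1}$ is the Euler scheme for (5), whose drift is bounded and Lipschitz. Its linear interpolation converges weakly to the solution of (5). By (11) and Pinsker's inequality, so does that of $P^{u,1}$. This proves Part 2.

**Part 3.** Suppose that $\mathrm{Err}\to0$ along a subsequence. The law $P^\star$ is that of the Föllmer process observed on the grid. Taking weak limits, the unit-noise diffusions with drifts $u^\lambda$ and $u^1$ have the same law. Their drifts are continuous and their marginals have full support at positive times, so $u^\lambda=u^1$.

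Thus $V^\lambda_t-V^1_t=c(t)$ does not depend on $x$. Subtracting the two instances of (9) at $t=1$ gives

$$
c'(1)+\frac{\lambda-1}{2}\operatorname{tr}\nabla^2r=0 .
$$

The Laplacian of $r$ is therefore constant, so each $\partial_ir$ is bounded and harmonic. By Liouville's theorem, $r$ is affine. ∎

### B.2 Proof of Proposition 2

On $x>0$, the unnormalized target density is

$$
2^{-\lambda}e^{b+a^2/2}\,\varphi(x-a)\,\big(1+e^{-2(ax+b)/\lambda}\big)^\lambda .
$$

After the substitution $x=a+z$, dominated convergence shows that its mass is $2^{-\lambda}e^{a^2/2}(e^b+o(1))$. Likewise, the mass on $x<0$ is $2^{-\lambda}e^{a^2/2}(e^{-b}+o(1))$. Hence $\pi(x>0)\to\omega$.

Gaussian convolution multiplies $\cosh((ax+b)/\lambda)$ by a constant, so $u^\lambda_t(x)=a\tanh((ax+b)/\lambda)$. If $X$ solves (5), then $Y_s=aX_{s/a^2}+b$ solves

$$
dY_s=\tanh(Y_s/\lambda)\,ds+dB'_s,\qquad Y_0=b,
$$

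for a Brownian motion $B'$. This equation does not involve $a$, and $\pi^\lambda(x>0)=\Pr(Y_{a^2}>b)$.

The scale density of $Y$ is $\cosh(y/\lambda)^{-2\lambda}$, which is integrable. So $Y_s\to\pm\infty$ almost surely, and optional stopping gives

$$
\Pr(Y_s\to+\infty)=\frac{\int_{-\infty}^b\cosh(y/\lambda)^{-2\lambda}dy}{\int_{-\infty}^{\infty}\cosh(y/\lambda)^{-2\lambda}dy}.
$$

The substitution $z=(1+\tanh(y/\lambda))/2$ turns this into the stated ratio. ∎

### B.3 Proof of Theorem 4

If $u=u^1$ and $\zeta=\log Z$, then Itô's formula under $\mu$ and (9) give $\Delta=\int_0^1\kappa_t\operatorname{div}u_t\,dt$. Hence $L^{\rm c}_\mu=0$.

For general $(u,\zeta)$, let $U$ be the Feynman–Kac solution of

$$
\partial_tU+v\cdot\nabla U+\frac{\lambda_t}2\operatorname{tr}\nabla^2U=u\cdot v-\frac12|u|^2+\kappa_t\operatorname{div}u,\qquad U_1=r-\zeta .
$$

Under our assumptions, $U$ is smooth with bounded derivatives of order at least one. Put $a=\nabla U-u$ and $c=U_0(0)$.

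**The loss.** Under $\mu$, Itô's formula shows that the corrected residual equals $c+\int_0^1\sqrt{\lambda_t}\,a_t\cdot dB_t$. Therefore

$$
L^{\rm c}_\mu=c^2+\mathbb E_\mu\int_0^1\lambda_t|a_t|^2dt. \tag{12}
$$

**The residual at unit noise.** Under $Q\in\{P,P^\star\}$ we have $dX_t=b_t\,dt+dB_t$. Itô's formula applied to the same function $U$ now gives

$$
\Delta=c+\int_0^1a_t\cdot dB_t+\int_0^1a_t\cdot(b_t-v_t)\,dt-\int_0^1\kappa_t\operatorname{div}a_t\,dt. \tag{13}
$$

If $L^{\rm c}_\mu=0$, then (12) gives $c=0$ and $a\equiv0$, since $a$ is continuous and $\mu_t$ has full support for $t>0$. Then $\Delta=0$ under both $P$ and $P^\star$, and (3) gives $\mathrm{Err}=0$. So $u=u^1$ and $\zeta=\log Z$. This proves the first assertion.

**The divergence term.** Fix $\delta\in(0,1)$. By the time reversal theorem of Haussmann and Pardoux (1986), the process $\widehat X_s=X_{1-s}$ satisfies

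$$
d\widehat X_s=(-b_{1-s}+\nabla\log q_{1-s})(\widehat X_s)\,ds+d\widehat B_s,\qquad 0\le s\le1-\delta,
$$

where $\widehat B$ is a Brownian motion in the reversed filtration.

Let $\alpha_t=\kappa_ta_t$. The forward and reversed Itô integrals of $\alpha$ evaluate it at opposite endpoints of each Riemann interval, and their increments have opposite signs. Their sum is therefore minus the quadratic covariation:

$$
\int_\delta^1\alpha_t\cdot dX_t+\int_0^{1-\delta}\alpha_{1-s}\cdot d\widehat X_s=-\int_\delta^1\operatorname{div}\alpha_t\,dt .
$$

Substituting the two equations of motion, the terms involving $b$ cancel, and

$$
-\int_\delta^1\kappa_t\operatorname{div}a_t\,dt=\int_\delta^1\alpha_t\cdot dB_t+\int_0^{1-\delta}\alpha_{1-s}\cdot d\widehat B_s+\int_\delta^1\alpha_t\cdot\nabla\log q_t\,dt .
$$

Insert this into (13). The contribution of $[0,\delta]$ to (13) tends to zero in $L^1(Q)$ as $\delta\to0$, because its integrands are bounded. The Itô isometry and Cauchy–Schwarz then give

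$$
\mathbb E_Q|\Delta|\le|c|+\Big(\mathbb E_Q\!\int_0^1(1+\kappa_t)^2|a_t|^2dt\Big)^{1/2}+\Big(\mathbb E_Q\!\int_0^1\kappa_t^2|a_t|^2dt\Big)^{1/2}+\Big(D\;\mathbb E_Q\!\int_0^1|a_t|^2dt\Big)^{1/2}.
$$

The three displayed expectations on the right involve only time marginals. Using $Q_t\le C\mu_t$, the inequalities $0\le\kappa_t\le1+\kappa_t\le\lambda_t\le\Lambda$, and (12), we obtain

$$
\mathbb E_Q|\Delta|\le\big(1+2\sqrt{C\Lambda}+\sqrt{CD}\big)\sqrt{L^{\rm c}_\mu}.
$$

Since $C,\Lambda\ge1$, this proves the second assertion. ∎
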